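# A Necessary and Sufficient Condition for Relaxed Projections in Arbitrary or Random Order to Solve All Regular, Possibly Inconsistent Split Equality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple-sets split equality problem (MSSEP) asks for $x\in\bigcap_{i=1}^N C_i$ and $y\in\bigcap_{i=1}^N Q_i$ with $Ax=By$, where the sets are closed and convex and $A,B$ are bounded linear operators between Hilbert spaces. If no such pair exists, one seeks a least squares solution with given positive weights $\omega$. We study the iteration that follows each Landweber step by a projection onto one set, relaxed by a deterministic coefficient $\alpha_n\in[0,1]$. The order of the sets is arbitrary, deterministic or random, but does not depend on the problem. For $N\ge2$, we prove that the iteration converges weakly, almost surely, to a least squares solution of every regular problem if and only if $\sum\alpha_n=\infty$ and, almost surely, $\sum\alpha_n\|\pi_n-\omega\|^2<\infty$. Here $\pi_n$ is the vector of discounted frequencies with which the sets have been used. Regular problems include all those that have a least squares solution and for which $[A,-B]$ has closed range. For independent sampling from $\omega$, the criterion reduces to the Robbins–Monro condition, which is therefore necessary. For nonincreasing coefficients, we also find the exact criterion under source conditions of order $1/2<\nu<1$. Without a source condition, no choice of coefficients and order works for all problems.

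## 1. Introduction and Preliminaries

### 1.1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C_1,\dots,C_N\subseteq H_1$ and $Q_1,\dots,Q_N\subseteq H_2$ be nonempty closed convex sets, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. The MSSEP consists in finding
$$x\in\bigcap_{i=1}^N C_i,\qquad y\in\bigcap_{i=1}^N Q_i,\qquad Ax=By. \tag{1}$$
For $N=1$ this is Moudafi's split equality problem (SEP) [3]. For $B=I$ it gives the split feasibility problems of Censor and Elfving [1] and Censor et al. [2].

Put $H=H_1\times H_2$, $S_i=C_i\times Q_i$, $G(x,y)=Ax-By$, and $K=\ker G$. In applications such as radiation therapy, the constraints are often incompatible. We therefore fix positive weights $\omega=(\omega_1,\dots,\omega_N)$ with sum $1$ and write
$$\Gamma=\operatorname*{argmin}_{w\in K}\ \sum_{i=1}^N\omega_i\operatorname{dist}(w,S_i)^2 \tag{2}$$
for the set of least squares solutions. If (1) is consistent, $\Gamma$ is its solution set.

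Shi, Chen, and Wu [4] introduced the iteration
$$u_n=(I-\gamma G^*G)w_n,\qquad w_{n+1}=(1-\alpha_n)u_n+\alpha_nP_{S_{i(n)}}u_n \tag{3}$$
in order to weaken the requirements on the iterative coefficients. They proved weak convergence for consistent problems, cyclic control $i(n)$, and $0<\liminf\alpha_n\le\limsup\alpha_n<1$. We ask exactly which coefficients and controls work when consistency is not assumed.

Most earlier work on this question concerns $G=0$. Censor, Eggermont, and Gordon [5] showed that strong underrelaxation of cyclic projections onto hyperplanes leads to a least squares solution. De Pierro [6] conjectured the same for convex sets; see [7, 9] for partial results. Cominetti, Roshchina, and Williamson [8] refuted the conjecture with three sets in $\mathbb R^3$, on which a specially chosen, slowly decreasing coefficient sequence fails.

For $G=0$, (3) is also an incremental or stochastic gradient method. The usual sufficient condition for cyclic or independent control is that of Robbins and Monro [10, 11]:
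$$\sum\alpha_n=\infty,\qquad\sum\alpha_n^2<\infty. \tag{RM}$$
Square summability is also what the theory of penalty schemes [13] requires in the presence of a Landweber step. For sweeps by permutations, Mishchenko, Khaled, and Richtárik [12] obtained an error per sweep that is cubic in the step. When the solution is unique and attracting, the Kushner–Clark condition on the noise is known to be necessary and sufficient [14, 15]. We know of no such characterization for arbitrary controls when the solution need not be unique.

The aim of this paper is to give one. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, and define the discounted frequencies by
$$\pi_0=\omega,\qquad \pi_{n+1}=(1-\alpha_n)\pi_n+\alpha_ne_{i(n)}. \tag{4}$$
The Kushner–Clark condition corresponds to $\pi_n\to\omega$. Our conditions are
$$\sum_n\alpha_n=\infty, \tag{C1}$$
$$\sum_n\alpha_n\|\pi_n-\omega\|^2<\infty. \tag{C2}$$

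Let $N\ge2$, let the coefficients in $[0,1]$ be deterministic, and let the control have any law that does not depend on the problem. Our main result, Theorem 14, says that (3) almost surely converges weakly to a point of $\Gamma$ on every regular problem (Definition 5) if and only if (C1) holds and (C2) holds almost surely. If the criterion fails, there is a nonrandom counterexample with compact sets in $\mathbb R^3$.

It follows that (RM) is necessary and sufficient for independent sampling from $\omega$. For nonincreasing coefficients, the same is true of every irreducible Markov control with stationary law $\omega$, except a deterministic cycle (Theorem 17). In particular, stochastic gradient descent with steps $(n+1)^{-1/2}$ can diverge almost surely, together with its averages, on a sum of three smooth convex functions (Corollary 18). Theorems 12 and 15 treat weaker regularity.

Two ideas come from earlier work. Comparison of the iterates with a moving point near a solution appears in [12]. The geometry of a vertical solution segment, beside a set whose slope changes with the scale, comes from [8]. We add a correction of the coefficients that uses the constancy of a projection along normal rays, and a category argument that applies to every control.

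### 1.2. Preliminaries

The projection onto a nonempty closed convex set $S$ is nonexpansive, and $P_Sw$ is the unique point of $S$ with
$$\langle w-P_Sw,\ v-P_Sw\rangle\le0\qquad(v\in S). \tag{5}$$
Write $P_i=P_{S_i}$ and $R_i=I-P_i$. Then $R_i$ is the gradient of $\frac12\operatorname{dist}(\cdot,S_i)^2$, and
$$\langle R_iv-R_iw,\ v-w\rangle\ge\|R_iv-R_iw\|^2. \tag{6}$$
We always assume $\gamma>0$ and $\gamma\|G\|^2<2$, and we put $D=\gamma G^*G$ and $T=I-D$. Choose $\kappa\in(0,1]$ with $|1-s|\le1-\kappa s$ on $[0,\|D\|]$. Then $\kappa\|D\|\le1$ and
$$\|Tv\|^2\le\|v\|^2-\kappa\|D^{1/2}v\|^2. \tag{7}$$
For a sequence in $\mathbb R^N$, superscripts denote coordinates.

**Lemma 1** (demiclosedness; see [16]). *If $V:H\to H$ is nonexpansive, $v_n\rightharpoonup v$, and $(I-V)v_n\to g$, then $(I-V)v=g$.*

**Lemma 2** (Opial; see [16]). *Let $\Gamma\ne\emptyset$. If $\|w_n-z\|$ converges for every $z\in\Gamma$ and all weak cluster points of $\{w_n\}$ lie in $\Gamma$, then $\{w_n\}$ converges weakly to a point of $\Gamma$.*

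**Lemma 3.** *Let $\alpha_n\in[0,1]$ satisfy (C1), let $0<c\le1$, and let $a_n,b_n\ge0$ satisfy $a_{n+1}\le(1-c\alpha_n)a_n+\alpha_nb_n$ for large $n$.*

1. *If $b_n\to0$, then $a_n\to0$.*
2. *If $\sum\alpha_nb_n^2<\infty$, then $\sum\alpha_na_n^2<\infty$.*

*Proof.* Once $b_n\le c\varepsilon$, we have $(a_{n+1}-\varepsilon)_+\le(1-c\alpha_n)(a_n-\varepsilon)_+$, which gives the first assertion. By convexity, $a_{n+1}^2\le(1-c\alpha_n)a_n^2+\alpha_nb_n^2/c$. Summation gives the second. ∎

**Lemma 4.** *Let $z\in\Gamma$. The gap vectors $p_i=P_iz-z$ do not depend on $z$, and $\sum\omega_ip_i\perp K$. Every $w\in K$ with $R_iw=-p_i$ for all $i$ lies in $\Gamma$. Moreover,*
$$R_i(z+\sigma p_i)=-(1-\sigma)p_i\qquad(\sigma\le1). \tag{8}$$

*Proof.* A point $w\in K$ lies in $\Gamma$ exactly when $\sum\omega_iR_iw\perp K$. For $z,z'\in\Gamma$, (6) gives
$$0=\sum\omega_i\langle R_iz-R_iz',z-z'\rangle\ge\sum\omega_i\|R_iz-R_iz'\|^2.$$
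This proves everything except (8). Finally, $z+\sigma p_i-P_iz=(1-\sigma)(z-P_iz)$, so (5) yields $P_i(z+\sigma p_i)=P_iz$. ∎

**Definition 5.** For $0\le\nu\le1$, a problem has *order $\nu$* if $\Gamma\neq\emptyset$ and the source condition $p_i\in K+\operatorname{ran}(G^*G)^\nu$ holds for all $i$. It is *regular* if it has order $1$.

Order $0$ only means that $\Gamma\ne\emptyset$, and a regular problem has every order. Consistent problems are regular. So are all problems with $\Gamma\neq\emptyset$ for which $G$ has closed range, as it does in finite dimensions.

## 2. The Iterative Algorithm and Its Convergence

This section gives a sufficient condition for weak convergence to a least squares solution.

**Algorithm 6.** Fix numbers $\alpha_n\in[0,1]$ and a random sequence $i(n)\in\{1,\dots,N\}$ with an arbitrary law, possibly deterministic. Neither depends on the problem. Given a problem, an admissible $\gamma$, and $w_0\in H$, generate $\{w_n\}$ by (3).

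We say that the algorithm *solves* the problem if, for each $\gamma$ and $w_0$, the sequence almost surely converges weakly to a point of $\Gamma$. In the rest of this section, one realization of the control is fixed.

**Lemma 7.** *Assume (C1) and (C2). Then:*

1. *$\pi_n\to\omega$;*
2. *if $N\ge2$, then $\sum\alpha_n^3<\infty$;*
3. *there are real numbers $\sigma_n$ such that the vectors*
$$\beta_n=\sum_{j<n}\alpha_j\big((1-\sigma_j)e_{i(j)}-\omega\big)$$
*satisfy $|\sigma_n|\le\|\beta_n\|$, $\beta_n\to0$, and $\sum\alpha_n\|\beta_n\|^2<\infty$.*

*Proof.* (1) Let $a_n=\|\pi_n-\omega\|$. Since $|a_{n+1}-a_n|\le2\alpha_n$, convexity gives $a_{n+1}^3\ge a_n^3-6\alpha_na_n^2$. Thus the bounded sequence $\{a_n^3\}$ has summable decrements, and hence finite total variation. Its limit is $0$ by (C1) and (C2).

(2) Let $c=\min_i\|e_i-\omega\|>0$, so that $a_{n+1}\ge c\alpha_n-a_n$. If $a_n\le c\alpha_n/3$, then $a_{n+1}^3-a_n^3\ge7(c\alpha_n/3)^3$. Otherwise, $\alpha_n^3\le9c^{-2}\alpha_na_n^2$. Both groups of indices contribute a finite amount to $\sum\alpha_n^3$.

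(3) Define $\sigma_n=\beta_n^{i(n)}$ recursively. Fix $i$, let $\chi_n$ be the indicator of $i(n)=i$, and put $d_n=\pi_n^i-\omega_i$. Then
$$\beta^i_{n+1}=(1-\alpha_n\chi_n)\beta_n^i+\alpha_n(\chi_n-\omega_i),\qquad d_{n+1}=(1-\alpha_n)d_n+\alpha_n(\chi_n-\omega_i).$$
Hence $h_n=\beta_n^i-d_n$ satisfies
$$h_{n+1}=(1-\alpha_n\chi_n)h_n+\alpha_n(1-\chi_n)d_n.$$
By (4), $\alpha_n\chi_n=\alpha_n\pi_n^i+\pi_{n+1}^i-\pi_n^i$. Put $\tilde h_n=\exp(\pi_n^i)|h_n|$. Using $1-t\le\exp(-t)$, we obtain, for large $n$,
$$\tilde h_{n+1}\le\exp(-\alpha_n\pi_n^i)\,\tilde h_n+3\alpha_n|d_n|\le\Big(1-\frac{\omega_i}{4}\alpha_n\Big)\tilde h_n+3\alpha_n|d_n|.$$
Lemma 3 gives $h_n\to0$ and $\sum\alpha_nh_n^2<\infty$. The same conclusions follow for $\beta_n^i=h_n+d_n$. ∎

For problems of order $\nu$ we use one more condition:

**(C3)** Either $\frac12\le\nu\le1$ and $\sum\alpha_n^{1+2\nu}<\infty$, or $\frac12<\nu<1$ and $\alpha_n=O(n^{-1/(1+2\nu)})$.

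**Lemma 8.** *Assume (C1)–(C3), and let the problem have order $\nu$. There are $\delta_n,\lambda_n\in H$ such that*
$$\delta_{n+1}=T\delta_n+\alpha_n(1-\sigma_n)p_{i(n)}-D^{1/2}\lambda_n, \tag{9}$$
*and $\delta_n\to0$, $\sum\alpha_n\|\delta_n\|^2<\infty$, $\sum\|\lambda_n\|^2<\infty$.*

*Proof.* Put $\Lambda(s)=\sum_n\min\{\alpha_n^2/s,\ \alpha_n^3/s^2\}$. We first check that
$$\sup_{0<s\le2}s^{2\nu}\Lambda(s)<\infty. \tag{10}$$
In the first case of (C3), the $n$th term of $s^{2\nu}\Lambda(s)$ is at most $\alpha_n^{1+2\nu}$. In the second case, use the first entry of the minimum for $n\le s^{-1-2\nu}$ and the second for larger $n$. Both sums are $O(s^{-2\nu})$, because $\frac13<\frac1{1+2\nu}<\frac12$.

Write $p_i=k_i+D^\nu f_i$ with $k_i\in K$ and $f_i\in K^\perp$. By Lemma 4, $\sum\omega_ik_i=0$. Let $\mu_i$ be the spectral measure of $f_i$ for $D$, which is carried by $(0,\|D\|]$. Put $M=\sup_n|1-\sigma_n|$, and define $\delta_n$ by (9) with
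$$\delta_0=0,\qquad\lambda_n=\alpha_n(1-\sigma_n)\,\mathbf 1_{(0,\alpha_n)}(D)\,D^{\nu-1/2}f_{i(n)}.$$
Then $\sum\|\lambda_n\|^2\le M^2\sum_i\int s^{2\nu}\Lambda(s)\,d\mu_i(s)<\infty$.

Solving (9) gives
$$\delta_n=\sum_i\beta_n^ik_i+\sum_i\psi_{n,i}(D)D^\nu f_i$$
with scalar functions satisfying
$$|\psi_{n,i}(s)|\le Mc_n(s),\qquad c_n(s)=\sum_{j<n,\ \alpha_j\le s}(1-\kappa s)^{n-1-j}\alpha_j.$$
The first sum in $\delta_n$ is handled by Lemma 7. We have $c_n(s)\le1/\kappa$, and $c_n(s)\to0$ because $\alpha_n\to0$. Dominated convergence therefore gives $\delta_n\to0$.

Young's convolution inequality gives $\sum_nc_n(s)^3\le(\kappa s)^{-3}\sum_{\alpha_j\le s}\alpha_j^3$. Apply Hölder's inequality to the indices with $\alpha_n\le s$, and use $c_n\le1/\kappa$ for the others. This yields
$$\sum_n\alpha_nc_n(s)^2\le(\kappa s)^{-2}\sum_{\alpha_n\le s}\alpha_n^3+\kappa^{-2}\sum_{\alpha_n>s}\alpha_n\le\kappa^{-2}\Lambda(s).$$
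Integrating against $s^{2\nu}d\mu_i(s)$ and using (10), we get $\sum\alpha_n\|\delta_n\|^2<\infty$. ∎

**Theorem 9.** *If (C1)–(C3) hold, then for every problem of order $\nu$, every admissible $\gamma$, and every $w_0$, the sequence (3) converges weakly to a point of $\Gamma$.*

*Proof.* Fix $z\in\Gamma$ and set
$$v_n=w_n-z-\delta_n,\qquad\rho_n=R_{i(n)}u_n+(1-\sigma_n)p_{i(n)},\qquad\zeta_n=T\delta_n-\sigma_np_{i(n)}.$$
By Lemmas 7 and 8, $\sum\alpha_n\|\zeta_n\|^2<\infty$. By (3) and (9),
$$v_{n+1}=Tv_n-\alpha_n\rho_n+D^{1/2}\lambda_n. \tag{11}$$

Take $n$ so large that $\sigma_n\le1$. By (8), $\rho_n=R_{i(n)}u_n-R_{i(n)}(z+\sigma_np_{i(n)})$. The two arguments differ by $Tv_n+\zeta_n$, so (6) gives $\langle\rho_n,Tv_n+\zeta_n\rangle\ge\|\rho_n\|^2$. Hence
$$\begin{aligned}\|Tv_n-\alpha_n\rho_n\|^2&\le\|Tv_n\|^2-\alpha_n\|\rho_n\|^2+2\alpha_n\|\rho_n\|\|\zeta_n\|\\&\le\|Tv_n\|^2-\tfrac12\alpha_n\|\rho_n\|^2+2\alpha_n\|\zeta_n\|^2.\end{aligned}$$
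From (11) we also get
$$\begin{aligned}\|v_{n+1}\|^2-\|Tv_n-\alpha_n\rho_n\|^2&\le2\langle\lambda_n,D^{1/2}v_{n+1}\rangle\\&\le\tfrac\kappa2\|D^{1/2}v_{n+1}\|^2+\tfrac2\kappa\|\lambda_n\|^2.\end{aligned}$$
Put $\Phi_n=\|v_n\|^2-\frac\kappa2\|D^{1/2}v_n\|^2\ge\frac12\|v_n\|^2$. These estimates and (7) give
$$\Phi_{n+1}+\tfrac\kappa2\|D^{1/2}v_n\|^2+\tfrac12\alpha_n\|\rho_n\|^2\le\Phi_n+2\alpha_n\|\zeta_n\|^2+\tfrac2\kappa\|\lambda_n\|^2.$$
The last two terms are summable. Thus $\Phi_n$ converges, $Gv_n\to0$, and $\sum\alpha_n\|\rho_n\|^2<\infty$. Since $\delta_n\to0$, it follows that $\|w_n-z\|$ converges, $Gw_n\to0$, and $u_n-w_n\to0$.

Now let $w_{n_k}\rightharpoonup\bar w$, so that $\bar w\in K$. Fix $i$ and put $L=4/\omega_i$. Choose integer intervals $I_k=[n_k,m_k)$ with $L\le\sum_{I_k}\alpha_n\le L+1$. For large $k$, (4) and Lemma 7 give
$$\sum_{n\in I_k,\ i(n)=i}\alpha_n=\sum_{n\in I_k}\alpha_n\pi_n^i+\pi_{m_k}^i-\pi_{n_k}^i\ge\frac{L\omega_i}2-1=1.$$
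So there is $j_k\in I_k$ with $i(j_k)=i$ and
$$\|\rho_{j_k}\|^2\le\varepsilon_k:=\sum_{n\ge n_k}\alpha_n\|\rho_n\|^2\to0.$$
By (11) and the Cauchy–Schwarz inequality, $\|P_K(v_{j_k}-v_{n_k})\|^2\le(L+1)\varepsilon_k\to0$. Also $(I-P_K)v_n\rightharpoonup0$, since $\{v_n\}$ is bounded and $Gv_n\to0$. Therefore $u_{j_k}\rightharpoonup\bar w$, while $R_iu_{j_k}\to-p_i$.

Lemma 1 gives $R_i\bar w=-p_i$. As $i$ was arbitrary, $\bar w\in\Gamma$ by Lemma 4. Lemma 2 completes the proof. ∎

## 3. Problems on Which the Algorithm Diverges

This section gives the construction used in the necessity proofs.

By *test data* we mean a real Hilbert space $E$, a self-adjoint operator $0\le U\le I$ on $E$, and nonzero vectors $p_1,\dots,p_N\in E$ with $\sum\omega_ip_i\perp\ker(I-U)$. For $p\neq0$, let $\Pi_p$ be the orthogonal projection onto $p^\perp$. Let $\mathcal C(p)$ be the family of bounded closed convex sets $C\subseteq E\times\mathbb R$ such that
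$$\{p\}\times[0,1]\ \subseteq\ C\ \subseteq\ \{x:\langle x-p,p\rangle\ge0\}\times[0,1].$$
It is complete for the Hausdorff distance $d_H$. Projections depend continuously on the set, because (5) implies
$$\|P_Cv-P_{C'}v\|^2\le\big(\operatorname{dist}(v,C)+\operatorname{dist}(v,C')\big)\,d_H(C,C'). \tag{12}$$

Given $C_i\in\mathcal C(p_i)$, consider the MSSEP with
$$H_1=E\times\mathbb R,\quad A(x,t)=(I-U)^{1/2}x,\quad H_2=\mathbb R,\quad B=0,\quad Q_i=\{0\},$$
and take $\gamma=1$. We start the $H_2$-component at $0$, where it stays, and omit it. Thus $w_n=(x_n,t_n)$ and $T(x,t)=(Ux,t)$.

For $t\in[0,1]$ we have $P_{C_i}(0,t)=(p_i,t)$. Hence $\{0\}\times[0,1]\subseteq\Gamma$, and the gap vectors are $(p_i,0)$.

Call $C\in\mathcal C(p)$ *rising* if there are $r,c>0$ and $\theta\in(0,1)$ such that, for all $u\in E$ and $t\in[0,1]$, the point $(x',t')=P_C(u,t)$ satisfies
$$\|x'-p\|\le\theta\|u\|, \tag{13}$$
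and, whenever $\|u\|\le r$,
$$\|x'-p\|\le\tfrac12\|\Pi_pu\|,\qquad1-t'\le(1-c\|\Pi_pu\|^2)(1-t). \tag{14}$$

**Lemma 10.** *The rising sets are dense in $\mathcal C(p)$.*

*Proof.* Let $C_0\in\mathcal C(p)$, $\ell=\|p\|$, $\hat p=p/\ell$, and $0<\varepsilon\le\ell/6$. Define
$$W=\{(x,s):0\le s\le1,\ \|x-p-\varepsilon s\hat p\|\le\varepsilon s\},\qquad C=\overline{\operatorname{conv}}\big(W\cup(C_0+(\varepsilon\hat p,0))\big).$$
Both sets lie in $\mathcal C(p)$, and $d_H(C,C_0)\le2\varepsilon$. We show that $C$ is rising.

First let $(x',t')=P_W(u,t)$, where $\|u\|\le\ell/2$. Put $b_s=p+\varepsilon s\hat p-u$ and $v_s=b_s/\|b_s\|$, so that $\ell/2\le\|b_s\|\le2\ell$. The section of $W$ at height $s$ is a ball. Its nearest point to $u$ is $p+\varepsilon s(\hat p-v_s)$, and its distance $\varphi(s)$ from $u$ satisfies
$$\varphi(s)=\|b_s\|-\varepsilon s\ge\frac\ell2,\qquad\varphi'(s)=-\frac\varepsilon2\|\hat p-v_s\|^2.$$
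Since $\langle v_s,\hat p\rangle\ge0$, we have $\|\Pi_pv_s\|\le\|\hat p-v_s\|\le\sqrt2\,\|\Pi_pv_s\|$. Therefore
$$\frac{\|\Pi_pu\|}{2\ell}\le\|\hat p-v_s\|\le\frac{3\|\Pi_pu\|}{\ell}.$$
The upper bound gives the first inequality in (14).

The height $t'$ minimizes $\varphi(s)^2+(s-t)^2$ on $[0,1]$. So either $t'=1$, or
$$t'-t\ge-\varphi(t')\varphi'(t')\ge c\|\Pi_pu\|^2,\qquad c=\frac{\varepsilon}{16\ell}.$$
In both cases, the second inequality in (14) holds if $r\le\ell/2$ and $cr^2\le1$.

Next, for $v\in C_0+(\varepsilon\hat p,0)$, consider
$$\langle(u,t)-P_W(u,t),\ v-P_W(u,t)\rangle.$$
At $u=0$ this is at most $-\varepsilon$. For small $u$ it changes by $O(\|u\|)$, uniformly in $t$ and $v$, because $P_W$ is nonexpansive and $C_0$ is bounded. After decreasing $r$, (5) therefore shows that $P_C(u,t)=P_W(u,t)$ for $\|u\|\le r$. This proves (14) for $C$.

Finally, let $(x',t')=P_C(u,t)$ with $\|u\|>r$. Comparison with $(ru/\|u\|,t)$ gives $\|x'-p\|\le\|u\|-r/2$. Also $\|x'-p\|\le\Delta:=\operatorname{diam}C$. Thus (13) holds with $\theta=\max\{\frac12,\ \Delta/(\Delta+r/2)\}$. ∎

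To the test data we attach the linear recursion
$$g_0=0,\qquad g_{n+1}=(1-\alpha_n)Ug_n+\alpha_np_{i(n)}. \tag{15}$$
We abbreviate $\Pi_n=\Pi_{p_{i(n)}}$.

**Theorem 11.** *Assume (C1), and suppose that the event*
$$\Omega_0=\Big\{g_n\to0,\quad\sum\alpha_n\|\Pi_nUg_n\|^2=\infty\Big\}$$
*has positive probability. Then there are nonrandom sets $C_i\in\mathcal C(p_i)$ such that, starting from $w_0=0$, both $t_n$ and $\bar t_n=\frac1n\sum_{j=1}^nt_j$ have lower limit $0$ and upper limit $1$ almost surely on $\Omega_0$. If $\Omega_0$ has probability $1$, neither sequence converges in distribution.*

*Proof.* Suppose first that all $C_i$ are rising, with common constants. Let $x_0=0$ and $t_0\in[0,1]$, and fix a control in $\Omega_0$. Then $t_n\in[0,1]$ for all $n$. By (13), $h_n=\|x_n-g_n\|$ satisfies
$$h_{n+1}\le(1-(1-\theta)\alpha_n)h_n+\alpha_n\|g_n\|.$$
Lemma 3 gives $h_n\to0$, so $x_n\to0$. Put $\tau_n=\|\Pi_nUx_n\|$. For large $n$, (14) gives
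$$h_{n+1}\le(1-\alpha_n)h_n+\alpha_n\tau_n,\qquad1-t_{n+1}\le(1-c\alpha_n\tau_n^2)(1-t_n).$$
If $\sum\alpha_n\tau_n^2$ were finite, Lemma 3 would give $\sum\alpha_nh_n^2<\infty$. Since $\|\Pi_nUg_n\|\le\tau_n+h_n$, this is impossible on $\Omega_0$. Hence $\sum\alpha_n\tau_n^2=\infty$, and $t_n\to1$.

Now fix $w_0=0$ and let $\mathcal X=\prod_i\mathcal C(p_i)$. By Lemma 10, the families for which $t_n\to1$ on $\Omega_0$ are dense in $\mathcal X$. Applying the reflection $t\mapsto1-t$, we see that those for which $t_n\to0$ on $\Omega_0$ are also dense.

The function $\phi_n=\mathbb E[\bar t_n\mid\Omega_0]$ is continuous on $\mathcal X$, by (12) and because the first $n$ control values have only finitely many possibilities. By dominated convergence, for each $m\ge1$ the open sets
$$\bigcup_{n\ge m}\{\phi_n<1/m\},\qquad\bigcup_{n\ge m}\{\phi_n>1-1/m\}$$
are dense. Baire's theorem provides a family lying in all of them, so that $\liminf\phi_n=0$ and $\limsup\phi_n=1$.

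Fatou's lemma, applied to $\bar t_n$ and to $1-\bar t_n$, gives the asserted limits for $\bar t_n$. Those for $t_n$ follow. If $\Omega_0$ has probability $1$, then $\mathbb E\bar t_n$ diverges, and hence so does $\mathbb Et_n$. Since the variables lie in $[0,1]$, this excludes convergence in distribution. ∎

## 4. Exact Conditions for SEP

In this section $N=1$. Condition (C2) is then automatic, so the results isolate the effect of $A$ and $B$.

**Theorem 12.**

1. *No coefficient sequence makes Algorithm 6 solve every SEP with $\Gamma\ne\emptyset$.*
2. *Let $\{\alpha_n\}$ be nonincreasing and $\frac12<\nu<1$. The algorithm solves every SEP of order $\nu$ if and only if (C1) holds and $\alpha_n=O(n^{-1/(1+2\nu)})$.*
3. *Let $\{\alpha_n\}$ be nonincreasing. The algorithm solves every regular SEP if and only if (C1) holds and $\sum\alpha_n^3<\infty$.*

*Proof.* Sufficiency follows from Theorem 9. For the converses, suppose that the algorithm solves every SEP of some order $\nu\in[0,1]$. We take $B=0$, $Q_1=\{0\}$, and $\gamma=1$ throughout.

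For $H_1=\mathbb R$, $A=I$, and $C_1=\{1\}$, we have $\Gamma=\{0\}$ and $x_{n+1}=\alpha_n$. Thus $\alpha_n\to0$. For $H_1=\mathbb R^2$, $A(a,b)=b$, and $C_1$ the diagonal, we again have $\Gamma=\{0\}$, and each step multiplies the first coordinate by $1-\alpha_n/2$. Thus (C1) holds.

For $0\le s\le\frac12$, define
$$q_0(s)=0,\qquad q_{n+1}(s)=(1-\alpha_n)(1-s)q_n(s)+\alpha_n,\qquad F(s)=\sum_n\alpha_nq_n(s)^2.$$
Then $0\le q_n(s)\le1$, and $q_n(s)\to0$ for $s>0$. We claim that
$$\sup_{0<s\le1/2}s^{2\nu}F(s)<\infty. \tag{16}$$
Otherwise, choose $s_k\in(0,\frac12]$ with $s_k^{2\nu}F(s_k)\ge2^k$, and take the test data
$$E=\ell^2,\qquad U=\operatorname{diag}(0,1-s_1,1-s_2,\dots),\qquad p=\big(1,(2^{-k/2}s_k^\nu)_{k\ge1}\big).$$
The associated problems have order $\nu$. Moreover,
$$g_n=\big(\alpha_{n-1},(2^{-k/2}s_k^\nu q_n(s_k))_{k\ge1}\big)\to0.$$
The first coordinate of $Ug_n$ vanishes and $\|p\|^2\le2$, so $\|\Pi_pUg_n\|^2\ge\frac12\|Ug_n\|^2$. Therefore
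$$\sum_n\alpha_n\|\Pi_pUg_n\|^2\ge\frac18\sum_k2^{-k}s_k^{2\nu}F(s_k)=\infty.$$
Theorem 11 now gives a problem that is not solved. This proves (16).

(1) By (C1), $q_n(0)\to1$, so $F(0)=\infty$. By Fatou's lemma, $F(s)\to\infty$ as $s\to0$. Thus (16) cannot hold with $\nu=0$.

(2) Take $m$ with $s=\alpha_m\le\frac12$. If $ms<2$, then $m\alpha_m^{1+2\nu}<2$. Suppose that $ms\ge2$. For $n\le m$, monotonicity gives $q_{n+1}(s)\ge(1-s)^2q_n(s)+s$. Hence
$$q_n(s)\ge\frac{1-(1-s)^{2n}}{2-s}\ge\frac14\qquad(m/2\le n\le m).$$
It follows that $m\alpha_m^{1+2\nu}\le32s^{2\nu}F(s)$, which is bounded by (16).

(3) For $n\ge1$ we have $q_n(s)\ge\alpha_{n-1}\ge\alpha_n$. So $\sum_{n\ge1}\alpha_n^3\le F(\frac12)<\infty$. ∎

## 5. Exact Conditions for MSSEP

This section contains the main theorem. The next lemma lets us find counterexamples with $A=0$ when $N\ge3$.

**Lemma 13.** *Let $E=\mathbb R^2$ and $U=I$. Suppose that every $p_i$ is one of three pairwise linearly independent vectors $a_1,a_2,a_3$. If $g_n\to0$ and $\sum\alpha_n\|\Pi_ng_n\|^2<\infty$, then $\sum\alpha_n\|g_n\|^2<\infty$.*

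*Proof.* Let $l_j$ be a nonzero linear form vanishing at $a_j$. A suitable linear combination $V$ of $l_2^2l_3$, $l_3^2l_1$, and $l_1^2l_2$ satisfies $V(a_j)=1$ for $j=1,2,3$.

Write $p=p_{i(n)}$ and $g_n=\xi p+\eta f$, where $f\perp p$ is a unit vector. Then
$$g_{n+1}=(\xi+b)p+(1-\alpha_n)\eta f,\qquad b=\alpha_n(1-\xi).$$
For large $n$ we have $|\xi|,|\eta|\le\frac12$, and so $\alpha_n/2\le b\le3\alpha_n/2$. In these coordinates, $V=\xi^3+c_1\xi^2\eta+c_2\xi\eta^2+c_3\eta^3$, with coefficients from a finite set. Thus, with constants $M,M'$ independent of $n$,
$$\begin{aligned}V(g_{n+1})-V(g_n)&\ge b(3\xi^2+3\xi b+b^2)-M\alpha_n|\eta|(|\xi|+b+|\eta|)\\&\ge\frac{\alpha_n}{24}\xi^2-M'\alpha_n\eta^2.\end{aligned}$$
The last step uses $3\xi^2+3\xi b+b^2\ge(\xi^2+b^2)/6$ and the arithmetic-geometric mean inequality. Since $V(g_n)$ is bounded and $|\eta|=\|\Pi_ng_n\|$, summation proves the lemma. ∎

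**Theorem 14.** *Let $N\ge2$. For any coefficients and control as in Algorithm 6, the following are equivalent.*

(a) *Condition (C1) holds, and (C2) holds almost surely.*

(b) *On a single event of probability $1$, the sequence (3) converges weakly to a point of $\Gamma$ for every regular problem, every admissible $\gamma$, and every $w_0$.*

(c) *The algorithm solves every regular problem.*

(d) *The algorithm solves every problem with $H_1=\mathbb R^3$, compact sets $C_i$, $H_2=\mathbb R$, $B=0$, and $Q_i=\{0\}$.*

*If $N\ge3$, the equivalence remains true when (d) is restricted to $A=0$.*

*Proof.* Assume (a). By Lemma 7, $\sum\alpha_n^3<\infty$, which is (C3) for $\nu=1$. Theorem 9 then gives (b), and (b) clearly implies (c). In (d), the objective is coercive and $G$ has finite rank, so the problems are regular. Thus (c) implies (d).

Assume (d). We regard lines and planes as subspaces of $\mathbb R^3$.

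*Step 1: (C1) holds.* Take $A=0$. Let $C_1$ be the segment from $0$ to $(1,0)$, and let every other $C_i$ be the segment from $0$ to $(1,\varepsilon)$. Then $\Gamma=\{0\}$. The orbit of $(1,0)$ stays in the triangle spanned by the segments, so its $n$th step has length at most $\varepsilon\alpha_n$. Hence $\varepsilon\sum\alpha_n\ge1$ for every $\varepsilon>0$.

*Step 2: $\pi_n\to\omega$ almost surely.* Take $A=0$, $C_k=\{1\}$, and $C_i=\{0\}$ for $i\ne k$. Then $\Gamma=\{\omega_k\}$, and the orbit of $\omega_k$ is $\pi_n^k$. This proves the assertion. Since $\pi_{n+1}-\pi_n=\alpha_n(e_{i(n)}-\pi_n)$, we also get $\alpha_n\to0$.

*Step 3: (C2) holds almost surely.* Otherwise, there is $k$ such that
$$\sum_n\alpha_n(\pi_n^k-\omega_k)^2=\infty \tag{17}$$
with positive probability. We give test data with $E=\mathbb R^2$ for which $\Omega_0$ has positive probability. Theorem 11 then contradicts (d).

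If $N=2$, we may take $k=1$. Let $U=\operatorname{diag}(1,0)$, $p_1=(\omega_2,1)$, and $p_2=(-\omega_1,1)$. Then $\sum\omega_ip_i=(0,1)\perp\ker(I-U)$, and almost surely
$$g_n=(\pi_n^1-\omega_1,\ \alpha_{n-1})\to0,\qquad\|\Pi_nUg_n\|^2\ge\tfrac12(\pi_n^1-\omega_1)^2.$$
So $\Omega_0$ occurs almost surely on the event (17).

If $N\ge3$, partition the indices into nonempty groups $J_1=\{k\},J_2,J_3$. Choose a nondegenerate triangle $a_1a_2a_3$ in which the origin has barycentric coordinates $\sum_{i\in J_j}\omega_i$, $j=1,2,3$. Its vertices are pairwise linearly independent. Put $p_i=a_j$ for $i\in J_j$ and $U=I$, so that $A=0$.

Then $g_n=\sum_i\pi_n^ip_i\to0$ almost surely. The first barycentric coordinate of $g_n$ is $\pi_n^k$, so (17) implies $\sum\alpha_n\|g_n\|^2=\infty$. By Lemma 13, $\Omega_0$ again has positive probability. ∎

**Theorem 15.** *Let $N\ge2$. No coefficients and control make Algorithm 6 solve every MSSEP with $\Gamma\ne\emptyset$. If $\{\alpha_n\}$ is nonincreasing and $\frac12<\nu<1$, the algorithm solves every MSSEP of order $\nu$ if and only if (C1) holds, (C2) holds almost surely, and $\alpha_n=O(n^{-1/(1+2\nu)})$.*

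*Proof.* Sufficiency is Theorem 9. Conditions (C1) and (C2) are necessary by Theorem 14. An MSSEP with $S_1=\dots=S_N$ is an SEP, so the remaining assertions follow from Theorem 12. ∎

## 6. Random Controls for MSSEP

In this section we evaluate (C2) for several classes of controls. Throughout, $N\ge2$. For random vectors $\xi_n\in\mathbb R^N$, define
$$d_0=0,\qquad d_{n+1}=(1-\alpha_n)d_n+\alpha_n\xi_n,\qquad J(\xi)=\sum_n\alpha_n\|d_n\|^2.$$
Then $J^{1/2}$ satisfies the triangle inequality. Condition (C2) says that $J(\xi)<\infty$ for $\xi_n=e_{i(n)}-\omega$.

**Lemma 16.** *Assume (C1).*

1. *Let $\xi_n$ be uniformly bounded martingale differences. If $\sum\alpha_n^2<\infty$, then $J(\xi)<\infty$ almost surely. In any case, $\sum\alpha_n^2\|\xi_n\|^2<\infty$ almost surely on $\{J(\xi)<\infty\}$.*
2. *Let $\{\alpha_n\}$ be nonincreasing, $0\le h<1$, and $\sum\alpha_n^{3-2h}<\infty$. Then $J(\xi)<\infty$ almost surely for any random sequence satisfying, with some constant $M$,*
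$$\mathbb E\Big\|\sum_{n=m}^{m+L-1}\xi_n\Big\|^2\le M^2L^{2h}\qquad(m\ge0,\ L\ge1). \tag{18}$$

*Proof.* (1) The sequence $\{d_n\}$ is bounded, and
$$\|d_{n+1}\|^2-\|d_n\|^2=-\alpha_n(2-\alpha_n)\|d_n\|^2+2\alpha_n(1-\alpha_n)\langle d_n,\xi_n\rangle+\alpha_n^2\|\xi_n\|^2.$$
Taking expectations and summing gives the first assertion. The middle terms are the increments of a square-integrable martingale whose predictable quadratic variation is at most a constant times $J(\xi)$. This martingale converges almost surely on $\{J(\xi)<\infty\}$. Summing the identity on that event gives the second assertion.

(2) Partition the nonnegative integers into intervals $I_k=[n_k,n_{k+1})$ with $1\le\sum_{I_k}\alpha_n\le2$. Let $n_k\le n\le n_{k+1}$. By summation by parts,
$$\sum_{j=n_k}^{n-1}\alpha_j\xi_j=\sum_L\theta_L\sum_{j=n_k}^{n_k+L-1}\xi_j,\qquad\theta_L\ge0,\quad\sum\theta_L\le\alpha_{n_k},\quad\sum L\theta_L\le2.$$
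By (18) and the inequalities of Minkowski and Hölder, this vector has $L^2$-norm at most $M\sum\theta_LL^h\le2M\alpha_{n_k}^{1-h}$.

For $n\in I_k$, put
$$f_n=\frac{\sum_{j\in I_k}\alpha_j\xi_j}{\sum_{j\in I_k}\alpha_j},\qquad r_n=\sum_{j<n}\alpha_j(\xi_j-f_j).$$
Since $r_{n_k}=0$, both vectors have $L^2$-norm at most $4M\alpha_{n_k}^{1-h}$. By monotonicity,
$$\sum_k\alpha_{n_k}^{2-2h}\le1+\sum_n\alpha_n^{3-2h}<\infty.$$
Hence $\sum\alpha_n(\|f_n\|^2+\|r_n\|^2)<\infty$ almost surely. Finally,
$$d_{n+1}-r_{n+1}=(1-\alpha_n)(d_n-r_n)+\alpha_n(f_n-r_n),$$
and Lemma 3 gives $J(\xi)<\infty$ almost surely. ∎

**Theorem 17.** *Let $\frac12\le\nu\le1$, and assume one of the following.*

1. *The indices $i(n)$ are independent with law $\omega$.*
2. *The coefficients are nonincreasing, and $\{i(n)\}$ is an irreducible time-homogeneous Markov chain on $\{1,\dots,N\}$, with stationary law $\omega$, that is not a deterministic cycle.*

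*Then Algorithm 6 solves every problem of order $\nu$ if and only if (RM) holds.*

*Proof.* Condition (RM) implies (C3). By Theorems 9 and 14, it is therefore enough to show, under (C1), that (C2) holds almost surely if $\sum\alpha_n^2<\infty$ and fails almost surely otherwise.

In case 1, the vectors $e_{i(n)}-\omega$ are bounded martingale differences whose norms are bounded away from $0$. Lemma 16(1) gives both assertions.

In case 2, we use the Poisson equation, as is standard in stochastic approximation [17]. Let $\mathsf P$ be the transition matrix, and let $Z_i$ be the rows of the fundamental matrix $(I-\mathsf P+\mathbf 1\omega)^{-1}$, with $\omega$ regarded as a row vector. These rows are distinct, and $Z_i-\sum_j\mathsf P_{ij}Z_j=e_i-\omega$. Thus $e_{i(n)}-\omega=\xi_n'+\xi_n''$, where
$$\xi_n'=Z_{i(n+1)}-\sum_j\mathsf P_{i(n)j}Z_j,\qquad\xi_n''=Z_{i(n)}-Z_{i(n+1)}.$$
The $\xi_n'$ are bounded martingale differences, and $\xi''$ satisfies (18) with $h=0$. If $\sum\alpha_n^2<\infty$, Lemma 16 gives (C2) almost surely.

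Conversely, suppose that (C2) holds with positive probability. By Lemma 7, $\sum\alpha_n^3<\infty$, so $J(\xi'')<\infty$ almost surely. With positive probability we then have $J(\xi')<\infty$, and hence $\sum\alpha_n^2\|\xi_n'\|^2<\infty$.

Some state has two possible successors, and their rows $Z_j$ differ. By the ergodic theorem, $\frac1n\sum_{j<n}\|\xi_j'\|^2$ therefore tends almost surely to a positive constant. Since $\{\alpha_n^2\}$ is nonincreasing, summation by parts yields $\sum\alpha_n^2<\infty$. ∎

**Corollary 18.** *Let $0<a\le\frac12$ and $\alpha_n=(n+1)^{-a}$, and let the $i(n)$ be independent and uniform on $\{1,2,3\}$. There are compact convex sets $C_1,C_2,C_3\subseteq\mathbb R^3$ such that, for $f_i=\frac12\operatorname{dist}(\cdot,C_i)^2$, the stochastic gradient iterates*
$$w_0=0,\qquad w_{n+1}=w_n-\alpha_n\nabla f_{i(n)}(w_n)$$
*and their arithmetic means diverge almost surely. Neither sequence converges in distribution.*

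*Proof.* The vector $\pi_n-\omega$ is a weighted sum of independent bounded centered vectors. The sum $v_n$ of the squared weights satisfies $v_1=1$ and $v_{n+1}=(1-\alpha_n)^2v_n+\alpha_n^2$. Since $(1-\alpha_n)\alpha_{n-1}\le\alpha_n$, induction gives $v_{n+1}\le\alpha_n$. Hoeffding's inequality and the Borel–Cantelli lemma then show that $\pi_n\to\omega$ almost surely.

By the proof of Theorem 17, (C2) fails almost surely. Take $U=I$ on $\mathbb R^2$, and let $p_1,p_2,p_3$ be the vertices of an equilateral triangle centered at $0$. Then $\|g_n\|$ is a positive constant multiple of $\|\pi_n-\omega\|$. By Lemma 13, $\Omega_0$ has probability $1$, and Theorem 11 applies. ∎

**Corollary 19.** *Let $\{\alpha_n\}$ be nonincreasing and satisfy (C1). If $e_{i(n)}-\omega$ satisfies (18) for some $0\le h<1$, and $\sum\alpha_n^{3-2h}<\infty$, then Algorithm 6 solves every regular problem. On the other hand, for any coefficients with $\sum\alpha_n^3=\infty$, no control makes it solve every regular problem.*

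*Proof.* Combine Theorem 14 with Lemma 16(2) for the first assertion, and with Lemma 7(2) for the second. ∎

**Remark 20.** For $\alpha_n=1/(n+1)$, the vector $\pi_n$ is the ordinary empirical distribution of the first $n$ indices. Condition (C2) becomes $\sum_{n\ge1}\|\pi_n-\omega\|^2/n<\infty$. Correct limiting frequencies therefore do not suffice. A frequency error of exact order $(\log n)^{-b}$ is admissible precisely when $b>\frac12$.

**Remark 21.** The necessity of (C2) concerns classes that contain inconsistent problems. For consistent problems alone it is not necessary, as [4] shows. We have not determined the exact condition for general controls when $0<\nu\le\frac12$.

## References

[1] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numerical Algorithms*, vol. 8, pp. 221–239, 1994.

[2] Y. Censor, T. Elfving, N. Kopf, and T. Bortfeld, "The multiple-sets split feasibility problem and its applications for inverse problems," *Inverse Problems*, vol. 21, pp. 2071–2084, 2005.

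[3] A. Moudafi, "A relaxed alternating CQ-algorithm for convex feasibility problems," *Nonlinear Analysis*, vol. 79, pp. 117–121, 2013.

[4] L. Shi, R. Chen, and Y. Wu, "An iterative algorithm for the split equality and multiple-sets split equality problem," *Abstract and Applied Analysis*, vol. 2014, 2014.

[5] Y. Censor, P. P. B. Eggermont, and D. Gordon, "Strong underrelaxation in Kaczmarz's method for inconsistent systems," *Numerische Mathematik*, vol. 41, pp. 83–92, 1983.

[6] A. R. De Pierro, "From parallel to sequential projection methods and vice versa in convex feasibility: results and conjectures," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 187–201, North-Holland, 2001.

[7] J.-B. Baillon, P. L. Combettes, and R. Cominetti, "Asymptotic behavior of compositions of under-relaxed nonexpansive operators," *Journal of Dynamics and Games*, vol. 1, pp. 331–346, 2014.

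[8] R. Cominetti, V. Roshchina, and A. Williamson, "A counterexample to De Pierro's conjecture on the convergence of under-relaxed cyclic projections," *Optimization*, vol. 68, pp. 3–12, 2019.

[9] Y. Censor and M. Zaknoon, "Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review," arXiv:1802.07529, 2018.

[10] H. Robbins and S. Monro, "A stochastic approximation method," *Annals of Mathematical Statistics*, vol. 22, pp. 400–407, 1951.

[11] A. Nedić and D. P. Bertsekas, "Incremental subgradient methods for nondifferentiable optimization," *SIAM Journal on Optimization*, vol. 12, pp. 109–138, 2001.

[12] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: simple analysis with vast improvements," in *Advances in Neural Information Processing Systems*, vol. 33, 2020.

[13] H. Attouch, M.-O. Czarnecki, and J. Peypouquet, "Coupling forward-backward with penalty schemes and parallel splitting for constrained variational inequalities," *SIAM Journal on Optimization*, vol. 21, pp. 1251–1274, 2011.

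[14] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, 1978.

[15] I.-J. Wang, E. K. P. Chong, and S. R. Kulkarni, "Weighted averaging and stochastic approximation," *Mathematics of Control, Signals, and Systems*, vol. 10, pp. 41–60, 1997.

[16] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[17] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.
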